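\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Schur's inequality for inverses of diagonally dominant $M$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schur's norm inequality for Hadamard products is extended from positive semidefinite matrices to nonsymmetric inverse $M$-matrices. Let $A$ be a nonsingular diagonally dominant $M$-matrix of order $n$, let $A^{-1}=[\alpha_{ij}]$, and let $B$ be any complex matrix. It is proved that $\|B\circ A^{-1}\|_p\le C_p\max_i\alpha_{ii}\,\|B\|_p$ in every Schatten norm with $1<p<\infty$, where $C_p$ depends only on $p$. The best constant is $1/\sin(\pi/p)$ for $p=4$, for $p\ge16$ and for the conjugate exponents, and it is determined within a factor $\pi/2$ for the other $p$. For the spectral and trace norms the best constant is $\frac1\pi\log n+O(1)$. A Hadamard-type inequality for all minors and a weak type $(1,1)$ inequality are also given. The resulting bounds for the eigenvalues of $B\circ A^{-1}$ hold for all nonsingular $M$-matrices.\\
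\textbf{MSC:} 15A42; 15A45; 15A60; 47B10; 60J27\\
\textbf{Keywords:} $M$-matrix; Hadamard product; Schur multiplier; Schatten norm; spectral radius; hitting probability
\end{abstract}

\section{Introduction}

Throughout, $N=\{1,\ldots,n\}$, $\mathbf 1$ is the vector of ones, and $|u|$ is the Euclidean length of $u$. The singular values of $B\in\C^{n\times n}$ are $\sigma_1(B)\ge\cdots\ge\sigma_n(B)$. We write $\|B\|_p=(\sum_k\sigma_k(B)^p)^{1/p}$ for the Schatten norm, $\|B\|=\sigma_1(B)$ for the spectral norm and $\rho(B)$ for the spectral radius. The Hadamard product is $B\circ C=[b_{ij}c_{ij}]$.

Let $M_n$ be the set of nonsingular $M$-matrices of order $n$, that is, of real matrices $A=[a_{ij}]$ with nonpositive off-diagonal entries and with $A^{-1}=[\alpha_{ij}]\ge0$. The minimum eigenvalue of $A\in M_n$ is $\tau(A)=1/\rho(A^{-1})$. Let $D_n$ consist of the $A\in M_n$ that are diagonally dominant by rows, so that $A\mathbf 1\ge0$. For $A\in D_n$, denote
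\[
H=H_A=[h_{ij}],\qquad h_{ij}=\frac{\alpha_{ij}}{\alpha_{jj}}.
\]
Then $h_{ij}$ is the probability that the Markov chain with generator $-A$, started at $i$, ever visits $j$ (see \cite{DMS}). In particular $0\le h_{ij}\le1$.

Bounds for $\rho(B\circ A^{-1})$ are a standard route to bounds for $\tau(A)$. In \cite{TH}, Tian and Huang showed that, for $A\in M_n$ with Jacobi matrix $J_A$,
\[
\tau(A)\ge\frac1{[1+(n-1)\rho(J_A)]\max_i\alpha_{ii}}.
\]
Li \emph{et al.} \cite{LLZ} refined this in 2013. Later, Zhao and Sang \cite{ZS} used decreasing sequences of upper bounds $p^{(t)}_{ki}\ge h_{ki}$. For strictly diagonally dominant $A\in M_n$ and entrywise nonnegative $B$ they obtained
\begin{equation}\label{zs}
\rho(B\circ A^{-1})\le\max_{i\in N}\Big\{\Big(b_{ii}+\sum_{k\ne i}b_{ki}p_{ki}^{(t)}\Big)\alpha_{ii}\Big\}.
\end{equation}

In these results $A^{-1}$ enters mainly through its diagonal, as a positive semidefinite matrix $P=[p_{ij}]$ does in the inequality of Schur \cite{Schur}:
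\begin{equation}\label{schur}
\|B\circ P\|_p\le\max_{i\in N}p_{ii}\,\|B\|_p\qquad(1\le p\le\infty).
\end{equation}
But (\ref{schur}) holds for every complex $B$ and controls all singular values. An inequality such as (\ref{zs}) can only be applied to $[|b_{ij}|]$, and so it loses all cancellation in $B$. This raises the question of whether (\ref{schur}) has a counterpart for nonsymmetric inverse $M$-matrices.

One case is classical. If $A$ has $1$ on the diagonal and $-1$ on the superdiagonal, then $B\circ A^{-1}$ is the upper triangular part of $B$. Triangular truncation is bounded in $\|\cdot\|_p$ uniformly in $n$ for $1<p<\infty$, and it is of weak type $(1,1)$, by the work of Matsaev, Gohberg and Krein \cite{GK}. Its norm with respect to $\|\cdot\|$ is asymptotic to $\frac1\pi\log n$ \cite{ACN}. In 2011, Neuwirth and Ricard \cite{NR} found its norm $\sqrt2$ for $p=4$. Recently, Long \cite{Long} found its norm $1/\sin(\pi/p)$ for all $1<p<\infty$. Extensions to multipliers that satisfy an exact Cotlar identity, which come from orders and trees, are given in \cite{MR,GPX}. A general $H_A$ satisfies no such identity, since the chain may return to a state, and we know of no earlier bound of this kind for the class $D_n$.

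We answer the question for the whole class. For $1<p<\infty$ let $C_p$ be the least constant such that
\begin{equation}\label{main}
\|B\circ A^{-1}\|_p\le C_p\max_{i\in N}\alpha_{ii}\,\|B\|_p\qquad\text{for all }n,\ A\in D_n,\ B\in\C^{n\times n},
\end{equation}
and put $p^*=\max\{p,p/(p-1)\}$. We prove that $C_p\le p^*/2$ for all $p$, and that
\[
C_p=\frac1{\sin(\pi/p)}\qquad\text{if }p^*\in\{2,4\}\text{ or }p^*\ge16 .
\]
For these exponents, therefore, no Markov chain is worse than triangular truncation. At the endpoints we prove, for $A\in D_n$,
\[
\|B\circ A^{-1}\|\le\Big(\frac{\log n}\pi+2\Big)\max_{i\in N}\alpha_{ii}\,\|B\|,\qquad
\sigma_k(B\circ A^{-1})\le\frac ek\max_{i\in N}\alpha_{ii}\,\|B\|_1 .
\]
Examples show that the constant $1/\pi$ and the order $1/k$ are optimal. The case of column dominance follows by transposition.

\section{Some lemmas}
This section collects the estimates on which the main results rest. The first lemma contains inequalities of Fiedler and Weyl.

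\begin{lem}\label{known}\emph{\cite{Bhatia}}
\emph{(a)} If $P,Q$ are positive semidefinite, then $\det(I+P+Q)\ge\prod_k(1+\sigma_k(P)+\sigma_k(Q))$.

\emph{(b)} If $\lambda_1,\ldots,\lambda_n$ are the eigenvalues of $Y$ in order of decreasing modulus, then $|\lambda_1\cdots\lambda_k|\le\sigma_1(Y)\cdots\sigma_k(Y)$ for all $k$, and $\sum_k|\lambda_k|^p\le\|Y\|_p^p$ for $p\ge1$.
\end{lem}

For $A\in D_n$, the matrix $H_A^{-1}=\diag(\alpha_{ii})A$ is again in $D_n$. So in all proofs about $H_A$ we may and do assume that
\[
A^{-1}=H,\qquad h_{ii}=1\quad(i\in N).
\]
Add a state $0$, and put $c_{jl}=-a_{jl}$ for $l\in N\setminus\{j\}$ and $c_{j0}=\sum_la_{jl}$. These numbers are nonnegative. Let $\omega_t$ be the continuous-time chain with jump rates $c_{jl}$, absorbed in $0$ at time $T$. Let $\E_i$ denote expectation when $\omega_0=i$. The expected time spent in $j\in N$ is $h_{ij}$.

The next lemma is a discrete form of Kato's inequality \cite{Kato}. It will take the place of Cotlar's identity.

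\begin{lem}\label{kato}
Let $\zeta,w_1,\ldots,w_n\in\C^d$ and $f_i=\zeta+\sum_jh_{ij}w_j$. Then
\[
|f_i|^2\le|\zeta|^2+2\sum_jh_{ij}\re f_j^*w_j,\qquad i\in N.
\]
\end{lem}
\begin{proof}
Put $f_0=\zeta$. Then $w_j=\sum_{l\in N}a_{jl}(f_l-\zeta)=\sum_{l\ne j}c_{jl}(f_j-f_l)$, where the last sum includes $l=0$. Let $g_j=|f_j|^2-|\zeta|^2$. Since $|f_j|^2-|f_l|^2\le2\re f_j^*(f_j-f_l)$, we have
\[
(Ag)_j=\sum_{l\ne j}c_{jl}(|f_j|^2-|f_l|^2)\le2\re f_j^*w_j .
\]
Multiply by the nonnegative matrix $H$.
\end{proof}

Now fix $V=[v_1,\ldots,v_n]\in\C^{d\times n}$ and $x>0$, and denote
\[
W=V^*V,\qquad X=W\circ H,\qquad \mathcal A=A\otimes I_d+x\diag(v_1v_1^*,\ldots,v_nv_n^*).
\]
Put $v_0=0$, and let $\Pi_t$ solve $\Pi_t'=-x\,\Pi_tv_{\omega_t}v_{\omega_t}^*$, $\Pi_0=I_d$. Each $\Pi_t$ is a contraction. By the Feynman--Kac formula, the $(i,j)$ block of $e^{-t\mathcal A}$ is $\E_i[\Pi_t;\omega_t=j]$. Hence $\mathcal A$ is invertible, and the blocks of its inverse are
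\begin{equation}\label{fk}
G_{ij}=\int_0^\infty\E_i[\Pi_t;\omega_t=j]\,dt,\qquad \|G_{ij}\|\le h_{ij}.
\end{equation}
Since $\det\mathcal A=(\det A)^d\det(I+xX)$, the matrix $R=(I+xX)^{-1}$ exists. Denote
\[
\Lambda_i=I_d-x\sum_jG_{ij}v_jv_j^*=\E_i\Pi_T,\qquad \psi(x)=\log|\det(I+xX)|,\qquad \eta(x)=\tr W-\psi'(x),
\]
\[
\Delta_i(u)=|u|^2-2x\sum_j|u^*G_{ij}v_j|^2-|\Lambda_i^*u|^2\quad(u\in\C^d),\qquad \Delta(x)=\sum_i\Delta_i(v_i).
\]
Let $\mathcal V$ be the $nd\times n$ block diagonal matrix with blocks $v_j$. Then $\mathcal A(H\otimes I_d)\mathcal V=\mathcal V(I+xX)$, so $\mathcal A^{-1}\mathcal V=(H\otimes I_d)\mathcal VR$. Thus, for $U=[u_1,\ldots,u_n]\in\C^{d\times n}$ and $Y=(U^*V)\circ H$,
\begin{equation}\label{push}
(YR)_{ij}=u_i^*G_{ij}v_j .
\end{equation}
Take $U=V$ and use $xXR=I-R$. This shows that $v_i^*\Lambda_i$ is the $i$th row of $RV^*$, and that
\begin{equation}\label{psi}
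\psi'(x)=\re\tr XR=\sum_i\re v_i^*G_{ii}v_i .
\end{equation}

\begin{lem}\label{contr}
For all $i\in N$ and $u\in\C^d$, $\Delta_i(u)\ge|u-G_{ii}^*u|^2$. Moreover, $0\le\psi'(x)\le\tr W$.
\end{lem}
\begin{proof}
Fix $i$. For $z\in\C^n$ and $\zeta,\xi\in\C^d$, put
\[
f_k=\sqrt{2x}\sum_jG_{kj}v_jz_j+\Lambda_k\zeta-G_{ki}\xi,\qquad k\in N.
\]
Applying $\mathcal A$ to $(f_k-\zeta)_k$, we find that $f_k=\zeta+\sum_jh_{kj}w_j$ with
\[
w_j=\sqrt{2x}\,v_jz_j-xv_jv_j^*f_j-\delta_{ij}\xi .
\]
Completing the square in $v_j^*f_j$ gives $2\re f_j^*w_j\le|z_j|^2-2\delta_{ij}\re f_i^*\xi$. By Lemma \ref{kato}, with $h_{ij}\le1$ and $h_{ii}=1$,
\[
|f_i+\xi|^2\le|z|^2+|\zeta|^2+|\xi|^2 .
\]
So the linear map $(z,\zeta,\xi)\mapsto f_i+\xi$ is a contraction. Its adjoint is then a contraction, which is the first assertion. In particular $|u-G_{ii}^*u|\le|u|$, so $\re u^*G_{ii}u\ge0$. The second assertion now follows from (\ref{fk}) and (\ref{psi}).
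\end{proof}

\begin{lem}\label{dets}
Let $Y=(U^*V)\circ H$. Then, for $x>0$,
\begin{align*}
\emph{(a)}&\quad\log\det(I+x^2Y^*Y)\le\tfrac x2\big(\|U\|_2^2+\|V\|_2^2\big)+2\big(\psi(x)-x\psi'(x)\big);\\
\emph{(b)}&\quad\log\det(I+xW+x^2XX^*)\le x\tr W+2\big(\psi(x)-x\psi'(x)\big)-x\Delta(x).
\end{align*}
\end{lem}
\begin{proof}
Let $Z=xXR=xRX=I-R$. Then $\|R\|_2^2=n-2x\psi'+\|Z\|_2^2$ and $\log|\det R|=-\psi$. We use $\log\det Q\le\tr Q-n$ for positive definite $Q$.

(a) Take $Q=R^*(I+x^2Y^*Y)R$. Then $\tr Q-n=-2x\psi'+\|Z\|_2^2+x^2\|YR\|_2^2$. By (\ref{push}) and $\Delta_i\ge0$, we have $x^2\|YR\|_2^2\le\frac x2\|U\|_2^2$ and $\|Z\|_2^2\le\frac x2\|V\|_2^2$.

(b) Take $Q=R(I+xW+x^2XX^*)R^*$. Then
\[
\tr Q-n=-2x\psi'+2\|Z\|_2^2+x\|RV^*\|_2^2=-2x\psi'+x(\tr W-\Delta).\qedhere
\]
\end{proof}

The term $\psi-x\psi'$ comes from the returns of the chain. It vanishes if $A$ is triangular, up to a contribution of the diagonal. The next two lemmas show that on average over $x$ it is absorbed by $\Delta$. They are needed only for the exact constant when $p^*\ge16$.

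Let the chain start at $i$, and let $L$ be the time at which it leaves $i$ for the last time. For nonnegative functionals $F$ of the path before $L$ and $F'$ of the path after $L$, the Markov property gives
\begin{equation}\label{last}
\E_i[FF']=\int_0^\infty\E_i\big[F(\omega|_{[0,\ell]});\omega_\ell=i\big]\,d\ell\ \cdot\sum_{l\ne i}c_{il}\,\E_l[F';\ \omega\text{ never visits }i].
\end{equation}
For $F=1$ the first factor is $h_{ii}=1$. Hence the two parts of the path are independent, and the first factor is the law of the first part. In particular $\E_i\Pi_L=G_{ii}$.

\begin{lem}\label{var}
For all $i\in N$ and $u\in\C^d$, $\E_i|u-\Pi_L^*u|^2\le2\Delta_i(u)$.
\end{lem}
\begin{proof}
Put $y_t=\Pi_t^*u$. Then
\begin{equation}\label{energy}
\frac d{dt}|y_t|^2=-2x|v_{\omega_t}^*y_t|^2 .
\end{equation}
Let $z_j=\sqrt{2x}\,v_j^*G_{ij}^*u$ and $\zeta=\Lambda_i^*u=\E_iy_T$. Expanding the squares and using (\ref{fk}) and (\ref{energy}), we get
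\[
\E_i\Big[\int_0^T\big|\sqrt{2x}\,v_{\omega_t}^*y_t-z_{\omega_t}\big|^2dt+|y_T-\zeta|^2\Big]
=|u|^2-2|z|^2+\sum_jh_{ij}|z_j|^2-|\zeta|^2\le\Delta_i(u).
\]
Discard the integral over $[0,L]$. What remains inside the brackets has the form $\|\mathcal Jy_L-g\|^2$ in $L^2(0,T-L)\oplus\C^d$. Here $\mathcal J$ and $g$ depend only on the path after $L$, and $\mathcal J$ is a linear isometry by (\ref{energy}). So this quantity is at least $|y_L-\mathcal J^*g|^2$. As $\mathcal J^*g$ is independent of $y_L$,
\[
\E_i|y_L-\E_iy_L|^2\le\Delta_i(u).
\]
By Lemma \ref{contr}, also $|u-\E_iy_L|^2=|u-G_{ii}^*u|^2\le\Delta_i(u)$. Add the two inequalities.
\end{proof}

For a function $g\ge0$ and a fixed $q\in(1,2)$, write $\langle g\rangle=\int_0^\infty x^{-q}g(x)\,dx$. Since $\eta$ is bounded and $\eta(x)=O(x)$ at $0$, the number $\langle\eta\rangle$ is finite. The next proof uses the rotation invariance of Markov loop measures (see \cite{LeJan}).

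\begin{lem}\label{loop}
If $1<q\le8/7$, then $\langle\Delta\rangle\ge\frac14\langle\eta\rangle$.
\end{lem}
\begin{proof}
Consider a closed path of duration $\ell$, extended periodically, and put $v(s)=v_{\omega_s}$. Let $\Pi_{s,t}$ solve $\partial_t\Pi_{s,t}=-x\,\Pi_{s,t}v(t)v(t)^*$, $\Pi_{s,s}=I$. Denote $P_s=\Pi_{s,s+\ell}$ and
\[
\varphi(x)=\int_0^\ell\re v(s)^*(I-P_s)v(s)\,ds\ge0,\qquad \chi(x)=\int_0^\ell|(I-P_s)^*v(s)|^2ds .
\]
Let $\nu_\ell(F)=\sum_i\E_i[F;\omega_\ell=i]$, a measure on closed paths of duration $\ell$. Its finite-dimensional distributions are cyclic products of transition probabilities, so it is invariant under rotation of the path. By (\ref{psi}), (\ref{last}) and Lemma \ref{var},
\[
\eta(x)=\int_0^\infty\nu_\ell\big(\varphi(x)\big)\frac{d\ell}\ell,\qquad 2\Delta(x)\ge\int_0^\infty\nu_\ell\big(\chi(x)\big)\frac{d\ell}\ell .
\]
It therefore suffices to prove $\langle\chi\rangle\ge\frac12\langle\varphi\rangle$ for each closed path. Let $K=\int_0^\ell v(s)v(s)^*ds$ have eigenvalues $m_1,\ldots,m_d$. Since $\varphi$ is bounded and $O(x)$ at $0$, $\langle\varphi\rangle$ is finite.

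(a) We first bound $\langle\varphi\rangle$ from below. Duhamel's formula and $P_s=\Pi_{s,\ell}\Pi_{0,s}$ give $\frac d{dx}\tr P_0=-\int_0^\ell v(s)^*P_sv(s)\,ds$. Hence
\[
\int_0^x\varphi=x\tr K-\re\tr(I-P_0).
\]
Let $u$ be a unit eigenvector of $K$ with eigenvalue $m$. Put $y_t=\Pi_{0,t}^*u$ and $\beta=\re u^*(u-y_\ell)\ge0$. Then $\beta=x\re\int_0^\ell u^*v(t)v(t)^*y_t\,dt$. By the Cauchy--Schwarz inequality and (\ref{energy}),
\[
\beta^2\le\tfrac12xm\,(1-|y_\ell|^2)\le\tfrac12xm\,\beta(2-\beta),
\]
so $\beta\le xm/(1+xm/2)$. Summing over an orthonormal basis of eigenvectors, we obtain
\begin{equation}\label{lower}
\langle\varphi\rangle=q\int_0^\infty x^{-q-1}\Big(\int_0^x\varphi\Big)dx
\ge q\sum_k\int_0^\infty\frac{x^{1-q}m_k^2/2}{1+xm_k/2}\,dx
=\frac{q\,2^{1-q}\pi}{\sin\pi(q-1)}\tr K^q\ge\frac{q\,2^{1-q}}{q-1}\tr K^q .
\end{equation}

(b) Let $E$ be the spectral projection of $K$ for the eigenvalues greater than $1/(4x)$, and let $E'=I-E$. Split the last factor in $\varphi$ as $v(s)=Ev(s)+E'v(s)$. The first part contributes at most $(\chi\tr KE)^{1/2}$.

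For the second part put $k(s,t)=v(s)^*\Pi_{s,t}v(t)$. Then $v(s)^*(I-P_s)=x\int_s^{s+\ell}k(s,t)v(t)^*dt$, and by (\ref{energy})
\[
2x\int_s^{s+\ell}|k(s,t)|^2dt=|v(s)|^2-|P_s^*v(s)|^2\le2\re v(s)^*(I-P_s)v(s).
\]
Thus $x\iint|k|^2\le\varphi$. Also $\iint|v(t)^*E'v(s)|^2=\tr K^2E'$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{split}
\varphi\le(\chi\tr KE)^{1/2}+(\varphi\,x\tr K^2E')^{1/2}.
\end{equation}

(c) Put $\delta=q-1\le1/7$. Direct integration and (\ref{lower}) give
\[
\langle\tr KE\rangle=\frac{4^\delta}\delta\tr K^q\le\frac{8^\delta}{1+\delta}\langle\varphi\rangle\le1.18\langle\varphi\rangle,
\]
\[
\langle x\tr K^2E'\rangle=\frac{4^{\delta-1}}{1-\delta}\tr K^q\le\frac{\delta\,8^\delta}{4(1-\delta^2)}\langle\varphi\rangle\le0.05\langle\varphi\rangle .
\]
Here we used that both coefficients increase with $\delta$ and that $8^{1/7}<1.346$. Integrate (\ref{split}) and apply the Cauchy--Schwarz inequality once more. This gives $\langle\varphi\rangle\le(1.18\langle\chi\rangle\langle\varphi\rangle)^{1/2}+\sqrt{0.05}\,\langle\varphi\rangle$. Since $(1-\sqrt{0.05})^2/1.18>1/2$, the lemma follows.
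\end{proof}

The last lemma is a scalar inequality. The case of complex roots in its proof is the inequality behind the sharp conjugate function theorem of Ess\'en and Verbitsky (see \cite{Essen,HV}).

\begin{lem}\label{scalar}
Let $1<q\le8/7$ and $\theta_0=\pi/(2q)$. There is $\gamma>0$, depending only on $q$, such that for all $w,r\ge0$,
\[
(2r)^q\le\Big(\frac w{\cos\theta_0}\Big)^q+\gamma\int_0^\infty\big[\log(1+xw+x^2r^2)-xw\big]x^{-q-1}dx .
\]
\end{lem}
\begin{proof}
Write $1+xw+x^2r^2=(1+xz_1)(1+xz_2)$, where $\re z_1,\re z_2\ge0$. Integration by parts shows that the integral equals $-\frac\pi{q\sin\pi(q-1)}(z_1^q+z_2^q)$. So it suffices to prove that
\[
S:=(2r)^q+2^{q-1}(z_1^q+z_2^q)\tan\theta_0\le(w/\cos\theta_0)^q .
\]
By continuity we may take $w>0$.

If $w\le2r$, then $z_{1,2}=re^{\pm i\theta}$ with $0\le\theta<\pi/2$, and $S=w^qg(\theta)$, where
\[
g(\theta)=\frac{1+\tan\theta_0\cos q\theta}{\cos^q\theta},\qquad
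g'(\theta)=q\,\frac{\sin\theta-\tan\theta_0\sin(q-1)\theta}{\cos^{q+1}\theta}.
\]
The quotient $\sin((q-1)\theta)/\sin\theta$ increases on $(0,\pi/2)$ and equals $\cot\theta_0$ at $\theta_0$. Hence $g(\theta)\le g(\theta_0)=\cos^{-q}\theta_0$.

If $w\ge2r$, then $z_{1,2}=w(1\pm s)/2$ with $0\le s\le1$. The binomial coefficients $\binom q{2k}$ are nonnegative, so
\[
\frac S{w^q}=(1-s^2)^{q/2}+\frac{(1+s)^q+(1-s)^q}2\tan\theta_0\le1-\frac q2s^2+\big(1+(2^{q-1}-1)s^2\big)\tan\theta_0 .
\]
For $q\le8/7$ we have $2^{q-1}-1\le\frac34(q-1)$. Also $\tan\theta_0\le\frac{2q}{\pi(q-1)}$. So the coefficient of $s^2$ is negative, and $S/w^q\le g(0)\le g(\theta_0)$.
\end{proof}

\section{Main results}
The inequalities are stated for $H_A$. Since $B\circ A^{-1}=(B\circ H_A)\diag(\alpha_{jj})$, we have
\[
\sigma_k(B\circ A^{-1})\le\max_{i\in N}\alpha_{ii}\,\sigma_k(B\circ H_A),
\]
and the forms given in Section 1 follow. As $H_A$ is itself the inverse of a matrix in $D_n$, the number $C_p$ in (\ref{main}) is also the best constant in $\|B\circ H_A\|_p\le C_p\|B\|_p$. The map $B\mapsto B\circ H_A$ is self-adjoint for the inner product $\tr BC^*$, so its norms for conjugate exponents agree. Replacing $A$ by $A+\varepsilon I$ and letting $\varepsilon\to0$, we may assume strict diagonal dominance whenever it is convenient.

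\begin{thm}\label{th1}
Let $A\in D_n$, $B=[u_i^*v_j]$ with $u_i,v_j\in\C^d$, and $Y=B\circ H_A$. Then, for all $I,J\subseteq N$ with $|I|=|J|$,
\begin{equation}\label{minor}
|\det Y[I,J]|\le\prod_{i\in I}|u_i|\prod_{j\in J}|v_j| .
\end{equation}
Consequently, for every $B\in\C^{n\times n}$ and $k\in N$,
\[
\sigma_1(Y)\cdots\sigma_k(Y)\le\frac{\|B\|_1^k}{k!},\qquad\sigma_k(Y)\le\frac ek\|B\|_1 .
\]
\end{thm}
\begin{proof}
Assume that $A$ is strictly diagonally dominant and that $|v_j|=1$ for $j\in J$. Let $k=|J|$. For $u\in\C^d$ and $i\in N$, let $y(u,i)$ be the row $(u^*v_jh_{ij})_{j\in J}$. From $AH=I$,
\begin{equation}\label{move}
a_{ii}\,y(u,i)=\sum_{l\in N\setminus\{i\}}c_{il}\,y(u,l)+(u^*v_i)e_i^T,
\end{equation}
where the last term is absent if $i\notin J$. For $i_1,\ldots,i_k\in N$, not necessarily distinct, let $D(i_1,\ldots,i_k)$ be the largest modulus of a determinant with rows $y(u'_1,i_1),\ldots,y(u'_k,i_k)$, where all $|u'_a|\le1$. The function $D$ is symmetric. We prove $D\le1$ by induction on $k$, the case $k=0$ being trivial.

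We claim that if $i_1\notin J$ or $i_1\in\{i_2,\ldots,i_k\}$, then
\begin{equation}\label{sub}
a_{i_1i_1}D(i_1,i_2,\ldots,i_k)\le\sum_{l\in N\setminus\{i_1\}}c_{i_1l}\,D(l,i_2,\ldots,i_k).
\end{equation}
If $i_1\notin J$, this follows from (\ref{move}). Suppose that $i_1=i_2\in J$. A $2\times2$ unitary transformation of the pair $(u'_1,u'_2)$ makes $u'_1$ orthogonal to $v_{i_1}$. It preserves the modulus of the determinant and the sum $|u'_1|^2+|u'_2|^2\le2$, so afterwards $|u'_1||u'_2|\le1$. The last term of (\ref{move}) now vanishes for the first row, and (\ref{sub}) follows by homogeneity.

By (\ref{sub}) and strict dominance, a positive maximum of $D$ can be attained only when $i_1,\ldots,i_k$ enumerate $J$. Write $J=\{j,j_2,\ldots,j_k\}$ and $g_l=D(l,j_2,\ldots,j_k)$. For $l\ne j$, (\ref{sub}) says that $(Ag)_l\le0$. For $l=j$, the last term of (\ref{move}) produces a determinant of the same kind of order $k-1$, so $(Ag)_j\le1$ by induction. Hence $g\le He_j$ and $g_j\le1$. This proves (\ref{minor}).

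By the singular value decomposition, any $B$ can be written as $U^*V$ with $\|U\|_2^2=\|V\|_2^2=\|B\|_1$. The spectral norm of the $k$th compound of $Y$ is at most its Frobenius norm. Therefore
\[
\big(\sigma_1(Y)\cdots\sigma_k(Y)\big)^2\le\sum_{|I|=|J|=k}|\det Y[I,J]|^2\le\frac{\|U\|_2^{2k}}{k!}\cdot\frac{\|V\|_2^{2k}}{k!}.
\]
The last assertion follows from $k!\ge(k/e)^k$.
\end{proof}

\begin{rmk}
For $d=1$, (\ref{minor}) says that the minors of $H_A$ are at most $1$ in modulus. This can also be read from Fomin's formula \cite{Fomin}. Moving surplus rows along the chain imitates the growth model of Diaconis and Fulton \cite{DF}. For triangular truncation, (\ref{minor}) is a matrix analogue of the bound of Brevig, Llinares and Seip \cite{BLS} for the geometric mean of a Riesz projection.
\end{rmk}

\begin{thm}\label{th2}
Let $A\in D_n$ and $B\in\C^{n\times n}$. Then
\[
\|B\circ H_A\|\le\frac{\log n+6}\pi\|B\|,\qquad\|B\circ H_A\|_1\le\frac{\log n+6}\pi\|B\|_1 .
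\]
\end{thm}
\begin{proof}
By duality it suffices to prove the second inequality. Let $\|B\|_1=1$, and write $B=U^*V$ with $\|U\|_2=\|V\|_2=1$. Put $Y=B\circ H$ and $\Phi(x)=\log\det(I+x^2Y^*Y)$. Since $\int_0^\infty\log(1+x^2s^2)x^{-2}dx=\pi s$ for $s\ge0$,
\[
\pi\|Y\|_1=\int_0^\infty\Phi(x)x^{-2}dx .
\]
We have $\Phi(x)\le x^2\|Y\|_2^2\le x^2$, so $[0,1]$ contributes at most $1$. By Lemma \ref{dets}(a), $\Phi(x)x^{-2}\le1/x-2(\psi(x)/x)'$. By Lemma \ref{contr}, $\psi(1)\le1$. So $[1,n]$ contributes at most $\log n+2-2\psi(n)/n$.

For $x\ge n$ we have $\Phi(x)\le\Phi(n)+2n\log(x/n)$. Also $\Phi(n)\le n+2\psi(n)$, by Lemma \ref{dets}(a) and $\psi'\ge0$. So $[n,\infty)$ contributes at most $3+2\psi(n)/n$. The three contributions add up to $\log n+6$.
\end{proof}

For positive semidefinite factors there is a sharp inequality, which is the key to the exact value of $C_p$.

\begin{thm}\label{th3}
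Let $A\in D_n$, let $W$ be positive semidefinite, and let $1<q\le8/7$. Then
\[
\|W\circ H_A\|_q\le\frac{\|W\|_q}{2\cos(\pi/2q)} .
\]
\end{thm}
\begin{proof}
Write $W=V^*V$ and use the notation of Section 2. We have $\psi(x)-x\psi'(x)=x\eta(x)-\int_0^x\eta$. By Lemma \ref{dets}(b) and Lemma \ref{loop},
\[
\int_0^\infty\big[\log\det(I+xW+x^2XX^*)-x\tr W\big]x^{-q-1}dx\le2\Big(1-\frac1q\Big)\langle\eta\rangle-\langle\Delta\rangle\le0,
\]
because $2(1-1/q)\le1/4$. By Lemma \ref{known}(a), it follows that
\[
\sum_k\int_0^\infty\big[\log\big(1+x\sigma_k(W)+x^2\sigma_k(X)^2\big)-x\sigma_k(W)\big]x^{-q-1}dx\le0 .
\]
Apply Lemma \ref{scalar} with $w=\sigma_k(W)$ and $r=\sigma_k(X)$, and sum over $k$.
\end{proof}

\begin{thm}\label{th4}
For $1<p<\infty$, the best constant in \emph{(\ref{main})} satisfies
\[
\frac1{\sin(\pi/p)}\le C_p\le\frac{p^*}2 .
\]
If $p^*\in\{2,4\}$ or $p^*\ge16$, then $C_p=1/\sin(\pi/p)$.
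\end{thm}
\begin{proof}
The class $D_n$ gives triangular truncation as a special case. By \cite[Theorem 1.1]{NR}, the supremum over $n$ of its norm for $\|\cdot\|_p$ is at least the norm of the Riesz projection on $L^p$ of the circle. That norm is $1/\sin(\pi/p)$ \cite{HV}. This is the lower bound.

For the upper bounds, note that $C_2\le1$ since $0\le h_{ij}\le1$. By duality we may assume $p>2$. Let $Y=B\circ H$, $W=(Y^*Y)^{p/2-1}=V^*V$ and $1/q=1-2/p$. Then
\[
\tr YWY^*=\|Y\|_p^p,\qquad\|W\|_q=\|Y\|_p^{p-2}.
\]

(a) Fix $i$, and apply Lemma \ref{kato} with $\zeta=0$ and $w_j=\overline{b_{ij}}\,v_j$. This gives
\begin{equation}\label{cotlar}
(YWY^*)_{ii}=\Big|\sum_jh_{ij}w_j\Big|^2\le2\re\sum_{j,k}h_{ij}h_{jk}w_j^*w_k=2\re\big(Y(W\circ H)B^*\big)_{ii}.
\end{equation}
Sum over $i$ and use H\"older's inequality. We obtain
\begin{equation}\label{holder}
\|Y\|_p^{p}\le2\|Y\|_p\|W\circ H\|_q\|B\|_p .
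\end{equation}
If $p\ge16$, then $q\le8/7$ and $\cos(\pi/2q)=\sin(\pi/p)$. So Theorem \ref{th3} and (\ref{holder}) give $C_p\le1/\sin(\pi/p)$. For every $p>2$, (\ref{holder}) also gives $C_p\le2C_q=2C_{p/2}$.

(b) Let $p=4$, so that $q=2$, and let $A$ be strictly diagonally dominant. Then $h_{jk}<1$ for $j\ne k$. Define $\Theta=[\theta_{jk}]$ by
\[
\theta_{jj}=\frac12,\qquad\theta_{jk}=\frac{h_{jk}(1-h_{kj})}{1-h_{jk}h_{kj}}\quad(j\ne k).
\]
Then $\theta_{jk}\ge0$ and $\theta_{jk}+\theta_{kj}\le1$. Hence $\|W\circ\Theta\|_2^2\le\frac12\|W\|_2^2$.

Start the chain at $i$, and let $I_j$ be the indicator of the event that it visits $j$. For $j\ne k$, let $s_j$ and $s_k$ be the probabilities that it enters $\{j,k\}$ at $j$ and at $k$, respectively. The strong Markov property gives
\[
h_{ij}=s_j+s_kh_{kj},\qquad h_{ik}=s_k+s_jh_{jk},\qquad\E_i[I_jI_k]=s_jh_{jk}+s_kh_{kj}.
\]
Eliminating $s_j$ and $s_k$, we get $\E_i[I_jI_k]=h_{ij}\theta_{jk}+h_{ik}\theta_{kj}$. This also holds for $j=k$. By Jensen's inequality,
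\[
\Big|\sum_jh_{ij}w_j\Big|^2\le\E_i\Big|\sum_jI_jw_j\Big|^2=2\re\sum_{j,k}h_{ij}\theta_{jk}w_j^*w_k .
\]
So (\ref{cotlar}) and (\ref{holder}) hold with $W\circ\Theta$ in place of $W\circ H$, and $C_4\le\sqrt2$.

(c) Complex interpolation between $p=2$ and $p=4$ gives $C_p\le2^{1-2/p}\le p/2$ for $2\le p\le4$. The inequality $C_p\le2C_{p/2}$ extends $C_p\le p/2$ to all $p\ge2$.
\end{proof}

Diagonal dominance cannot be dropped from the norm inequalities, as $A=\left[\begin{smallmatrix}1&-t\\0&1\end{smallmatrix}\right]$ with large $t$ shows. For eigenvalues it is not needed.

\begin{thm}\label{th5}
Let $A\in M_n$, $B\in\C^{n\times n}$ and $\widetilde B=[\sqrt{\alpha_{ii}\alpha_{jj}}\,b_{ij}]$. Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $B\circ A^{-1}$ in order of decreasing modulus. Then
\begin{align*}
\emph{(a)}&\quad\rho(B\circ A^{-1})\le\frac{\log n+6}\pi\|\widetilde B\|\le\frac{\log n+6}\pi\max_{i\in N}\alpha_{ii}\,\|B\|;\\
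\emph{(b)}&\quad\Big(\sum_k|\lambda_k|^p\Big)^{1/p}\le C_p\|\widetilde B\|_p\quad\text{for }1<p<\infty;\\
\emph{(c)}&\quad|\lambda_1\cdots\lambda_k|\le\|\widetilde B\|_1^k/k!\quad\text{for }k\in N;\\
\emph{(d)}&\quad|\det(B\circ A^{-1})|\le\prod_ib_{ii}\alpha_{ii}\quad\text{if $B$ is positive semidefinite}.
\end{align*}
\end{thm}
\begin{proof}
Let $D=\diag(A^{-1}\mathbf 1)$. Then $A'=D^{-1}AD\in D_n$, and $A'^{-1}$ has the same diagonal as $A^{-1}$. The matrix $B\circ A^{-1}$ is similar to $B\circ A'^{-1}=(B\circ H_{A'})\diag(\alpha_{jj})$, and hence to $\widetilde B\circ H_{A'}$. Now use Lemma \ref{known}(b) and Theorems \ref{th1}, \ref{th2} and \ref{th4}. For (d), take $u_i=v_i$ in (\ref{minor}).
\end{proof}

\begin{rmk}
Take $B=\mathbf 1\mathbf 1^T$, as in \cite{ZS}. Then (c) gives lower bounds for all the eigenvalues of $A\in M_n$: if $\tau(A)=|\mu_1|\le\cdots\le|\mu_n|$ are their moduli, then $|\mu_1\cdots\mu_k|\ge k!/(\tr A^{-1})^k$.
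\end{rmk}

\section{Numerical examples}
The examples below test the sharpness of the results and compare them with (\ref{zs}).

\begin{example}
Let $A$ have $1$ on the diagonal and $-1$ on the superdiagonal, and let $B=\frac1n\mathbf 1\mathbf 1^T$. Then $\|B\|_1=1$, and $H_A$ is the upper triangular matrix of ones. Its singular values are known explicitly, and they give
\[
\sigma_k(B\circ H_A)=\frac1{2n\sin\frac{(2k-1)\pi}{4n+2}}\ge\frac2{\pi(2k-1)},\qquad\|B\circ H_A\|_1\ge\frac{\log n}\pi .
\]
So the order $1/k$ in Theorem \ref{th1} is optimal, and Theorem \ref{th2} is sharp up to the additive constant $6/\pi<2$. For $u_i=v_i$ and $I=J$, this $A$ gives equality in (\ref{minor}).
\end{example}

\begin{example}
Let $A=I-rS$, where $S$ is the cyclic shift and $r=1-(\log n)/n$. Then $\alpha_{ii}=1/(1-r^n)\le n/(n-1)$. Let $B$ be the unitary circulant matrix for which $B^TA^{-1}$ is positive definite. The circulant $B\circ A^{-1}$ has the eigenvector $\mathbf 1$, with eigenvalue
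\[
\frac1n\tr B^TA^{-1}=\frac1n\sum_{m=1}^n\frac1{|1-re^{2\pi im/n}|}\ge\sum_{|m|<n/2}\frac1{\log n+2\pi|m|}=\frac{\log n}\pi-O(\log\log n).
\]
So the constant $1/\pi$ is optimal even for the spectral radius in Theorem \ref{th5}(a).
\end{example}

\begin{example}
Let $A=I-(1-\frac1n)S$, and let $B$ be a Hadamard matrix of order $n$. Then $\alpha_{ii}<1.582$ and $\|B\|=\sqrt n$. A bound for $\rho(B\circ A^{-1})$ obtained through $[|b_{ij}|]$, such as (\ref{zs}), is at least $\rho(A^{-1})=n$. Theorem \ref{th5}(a) gives the bound $1.582(\frac1\pi\log n+2)\sqrt n$. Table 1 compares the two.
\end{example}

\begin{table}[ht]
\centering
\caption{Upper bounds for $\rho(B\circ A^{-1})$}
\begin{tabular}{lrrr}
\hline
Method&$n=2^{10}$&$n=2^{14}$&$n=2^{20}$\\\hline
Best possible value of (\ref{zs})&1024&16384&1048576\\
Theorem \ref{th5}(a)&213&1031&10389\\\hline
\end{tabular}
\end{table}

\begin{example}
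Consider a random walk on $\mathbb Z^m$ with an arbitrary step distribution $\mu$. Let $F(k)$ be the probability that the walk started at $0$ ever visits $k$. For a finite set $\Omega\subset\mathbb Z^m$ and $\varepsilon>0$, the matrix $A=(1+\varepsilon)I-[\mu(j-i)]_{i,j\in\Omega}$ belongs to $D_{|\Omega|}$. Moreover, $h_{ij}\to F(j-i)$ as $\Omega\uparrow\mathbb Z^m$ and $\varepsilon\to0$. So $[F(j-i)]$ is a Schur multiplier of norm at most $C_p$ for $\|\cdot\|_p$. By the transference theorem \cite[Theorem 2.1]{NR}, every trigonometric polynomial $f$ on the torus $\mathbb T^m$ satisfies
\[
\Big\|\sum_kF(k)\widehat f(k)e^{ik\cdot\theta}\Big\|_{L^p}\le C_p\|f\|_{L^p},\qquad1<p<\infty .
\]
The constant depends neither on $m$ nor on $\mu$, and no moment or symmetry condition is needed. The walk on $\mathbb Z$ that always steps to the right gives M.~Riesz's theorem on the analytic projection.
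\end{example}

\section{Further work}
We have not determined $C_p$ for $2<p^*<4$ or for $4<p^*<16$. There Theorem \ref{th4} leaves a factor of at most $\pi/2$. We conjecture that $C_p=1/\sin(\pi/p)$ in these ranges too. A sharper form of Lemma \ref{loop} would lower the threshold $16$. However, the inequality of Theorem \ref{th3} fails for $q>3/2$, already when $n=1$, so the range $p^*<6$ needs another argument. The best constant in the weak type inequality of Theorem \ref{th1} also remains to be found.

\end{document}
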